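\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Hubs limit the step size of t-SNE, sharply.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linderman \& Steinerberger proved that the early exaggeration phase of t-SNE contracts clusters with dense affinities. They proposed choosing the exaggeration $\alpha$ and the step size $h$ so that $\alpha h\sim n$, a scaling that is now standard. We determine how much of this survives for the sparse affinities used in practice. On well-separated Gaussian clusters in dimension $d\gg\log n$, contraction has a sharp threshold at $\alpha h=n^{2-\sqrt3+o(1)}$, and the best choice of $\alpha$ and $h$ needs $n^{\sqrt3-1+o(1)}$ iterations. With the proposed values $\alpha=n/10$, $h=1$, almost every point freezes after one step and the clusters stay completely mixed for $n^{1/3-o(1)}$ iterations. The obstruction comes from the hubs of the nearest neighbor graph: if each point gets its own step size, $n^{o(1)}$ iterations suffice.
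\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
The visualization method t-SNE of van der Maaten \& Hinton \cite{MH} moves $n$ points in the plane by gradient descent with step size $h$. In its first phase, the attraction between similar points is multiplied by a factor $\alpha$. Linderman \& Steinerberger \cite{LS} gave the first rigorous analysis of this phase. They showed that a cluster contracts exponentially if all pairs in it have substantial affinity and $\alpha h$ is in a suitable range, and they identified
$$\alpha\sim n/10,\qquad h\sim1$$
as the canonical setting, in which $O(\log n)$ iterations shrink a cluster to diameter $O(1/n)$. The same product, in the form $h=n/\alpha$, is the learning rate now recommended for large data sets \cite{Bel,KB}.

In practice, however, each point has affinity only for a bounded number of nearest neighbors \cite{M}, and Yang, Chen \& Corander \cite{YCC} found the density assumption of \cite{LS} violated on all the data sets they tested. We ask how far the contraction theorem and the rule $\alpha h\sim n$ extend to these affinities.

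\subsection{A test case.}
We study well-separated standard Gaussians in high dimension, at fixed perplexity. This case looks ideal. There is no affinity between different clusters, and we will see that the random walk on each cluster mixes in $n^{o(1)}$ steps. The difficulty is that points slightly closer than average to the center of their cluster are nearest neighbors of very many others. Such points are called hubs and are well known \cite{NRT,RNI}. A step size that suits a typical point is far too large for them.

\subsection{Earlier work.}
Arora, Hu \& Kothari \cite{AHK} proved that t-SNE separates Gaussian mixtures in $O(n\log n/\alpha)$ iterations when $h=1$ and $\sqrt n\log n\ll\alpha\ll n$. They use a wide bandwidth, for which the affinities within a cluster are dense. Cai \& Ma \cite{CM} made the link between early exaggeration and power iteration rigorous. Their convergence theorem assumes that $\alpha h$ times the largest Laplacian eigenvalue is less than 1. The negative results we know of concern minimizers or critical points of the loss \cite{BSV,HM,LM} and do not involve the step size. The closest is by Bergam, Snoeck \& Verma \cite{BSV}, who show that one point placed adversarially at the center of the data can hide the clusters. Our hubs occur by themselves and do not connect different clusters. We are not aware of an earlier determination of the admissible step sizes for the standard affinities.

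\subsection{Summary of Main Results.}
Precise statements are in \S\ref{sec:main}. They concern plain gradient descent, as do \cite{AHK,CM,LS}.
\begin{enumerate}
\item \textit{A sharp threshold.} For large $\alpha$, the contraction theorem extends to sparse affinities as long as $\alpha h$ is below $n^{2-\sqrt3}\approx n^{0.27}$. Above this value it fails for every $\alpha$ and almost every initialization.
\item \textit{The optimal number of iterations.} The best pair $(\alpha,h)$ contracts the clusters in $n^{\sqrt3-1+o(1)}\approx n^{0.73}$ iterations.
\item \textit{Freezing.} The failure is not confined to a few outliers. With the canonical parameters, all clusters have the same spread-out distribution in the plane for $n^{1/3-o(1)}$ iterations.
\item \textit{A remedy.} Dividing the step size of each point by its degree contracts and separates the clusters in $n^{o(1)}$ iterations.
\end{enumerate}

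\subsection{Organization.}
Section \ref{sec:example} explains the mechanism informally, and Section \ref{sec:notation} states the results. Section \ref{sec:graph} describes the degrees and the spectrum of the nearest neighbor graph. Section \ref{sec:proof} analyzes the dynamics.

\section{Two examples}\label{sec:example}
This section is only motivation and is not used in the proofs.

\subsection{One hub.}
Take the $n-1$ vertices of a regular simplex together with its center. Choose the bandwidth so that every vertex gives half of its affinity to the center. Then $p_{ij}\ge1/(2n^2)$ for all pairs, so this is a cluster in the sense of \cite{LS}. However, the center has $\sum_jp_{ij}\ge1/4$, and there the condition $\alpha h\sum_jp_{ij}\le9/10$ of \cite{LS} forces $\alpha h<4$.

Suppose we use $\alpha h=n/10$ anyway. If the center is at distance $r$ from the other points, it takes a step of length about $nr/(40(1+r^2))$ towards them. The first step therefore throws it to a distance of order $n$. Its steps out there have bounded length, so it stays away for order $n$ iterations, and meanwhile it exerts almost no force.

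\subsection{Gaussian clusters.}
In a high-dimensional Gaussian sample the largest degree is about $n^{\sqrt3-1}$, and this sets the threshold. Moreover, almost all edges end in one of about $n^{2/3}$ points of degree about $n^{1/3}$. When $\alpha h\sim n$, the first step throws these points out, and a typical point is left with no neighbor close enough to move it.

\section{t-SNE: Notation and the Main Results}\label{sec:notation}

\subsection{t-SNE}
For each data point $x_i$ we are given a probability vector $(p_{j|i})_{j\ne i}$, and $p_{ij}=(p_{i|j}+p_{j|i})/2n$. We write
$$w_{ij}=np_{ij}\le1,\qquad D_i=\sum_jw_{ij}\ge\frac12,\qquad\Delta=\max_iD_i,\qquad\eta=\frac{\alpha h}{n}.$$
In the normalization of \cite{LS}, the points $y_1,\dots,y_n\in\R^2$ evolve by $y_i(t+1)=y_i(t)+F_i(t)+R_i(t)$. The attraction and the repulsion are
$$F_i=\eta\sum_jw_{ij}\,\varphi(y_j-y_i),\qquad R_i=\frac hZ\sum_j\psi(y_i-y_j),$$
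where
$$\varphi(z)=\frac{z}{1+|z|^2},\qquad\psi(z)=\frac{z}{(1+|z|^2)^2},\qquad Z=\sum_{i\ne j}\frac1{1+|y_i-y_j|^2}.$$
Both $\varphi$ and $\psi$ are 1-Lipschitz and bounded by $1/2$. Also $|\varphi(z)|\le1/|z|$ and $\|\varphi'(z)-I\|\le3|z|^2$.

\subsection{Main results}\label{sec:main}
We let $n\to\infty$ and write w.h.p.\ for `with probability tending to 1'. The parameters $\alpha\ge1$ and $h>0$ may depend on $n$. We make three assumptions.\\

\textit{1. Gaussian clusters.} The indices are divided into a fixed number $k\ge2$ of clusters of size $m=n/k$. In the $\ell$-th cluster $x_i=\mu_\ell+g_i$, where the $g_i\sim N(0,I_d)$ are independent. We assume
$$d/\log n\to\infty\qquad\mbox{and}\qquad|\mu_\ell-\mu_{\ell'}|\ge5(d\log n)^{1/4}\quad\mbox{for }\ell\ne\ell'.$$

\textit{2. Sparse affinities.} The vector $p_{\cdot|i}$ is supported on the $K$ nearest neighbors of $x_i$. It is computed from the distances to them by a rule that is the same for all $i$. Each of the 13 nearest neighbors receives weight at least $c_0$. Here $K$ and $c_0>0$ are constants.

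This covers the affinities of \cite{M} at any fixed perplexity $\rho\ge13$, including the default $\rho=30$. There $K=\lfloor3\rho\rfloor$, and the weights decrease with the distance and have entropy $\log\rho>\log12$. By compactness, the 13th weight is bounded below.\\

\textit{3. Initialization.} Unless we say otherwise, the $y_i(0)$ are uniform in $Q=[-0.01,0.01]^2$, independent of each other and of the data.\\

Let $\diam(t)$ be the largest diameter of an embedded cluster at time $t$. Fix $0<\eps\le1/10$.

\begin{thm}[The threshold]\label{thm:threshold}
W.h.p.\ the data have the following properties.
\begin{enumerate}
\item[(a)] If $\alpha h\ge n^{2-\sqrt3+\eps}$, then for Lebesgue-almost every $y(0)\in\R^{2n}$ we have $\diam(t)>n^{-\eps}$ for infinitely many $t$.
\item[(b)] If $\alpha h\le n^{2-\sqrt3-\eps}$ and $\alpha\ge n^\eps$, then for every $y(0)\in Q^n$ and all $t\ge0$,
$$\diam(t)\le\sqrt n\,\exp\left(-\frac{\alpha h}{n^{1+\eps}}\,t\right).$$
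\end{enumerate}
If in (b) we have $\alpha\ge n^{2/3}$ and $y(0)$ is random, then w.h.p.\ different clusters are at distance more than $n\diam(t)$ for all $t\ge n^{1+2\eps}/(\alpha h)$.
\end{thm}

\begin{thm}[Freezing]\label{thm:freeze}
Let $\alpha h\le n$ and
$$T=n^{-\eps}\min\left\{\frac nh,\ \max\left\{\frac n{\alpha h},\frac{\alpha h}{n^{2/3}}\right\}\right\}.$$
There are probability measures $\nu_n$ on $\R^2$ with density at most $10^4$ such that w.h.p.
$$\frac{\#\{i\in C:y_i(t)\in B\}}{m}=\nu_n(B)+o(1),$$
uniformly over all clusters $C$, all convex sets $B\subset\R^2$ and all $1\le t\le T$.
\end{thm}

Thus until time $T$ no cluster contracts to a small ball, and no disk or half-plane tells two clusters apart noticeably better than chance. For $\alpha=n/10$ and $h=1$ we have $T=n^{1/3-\eps}/10$. Whenever $h\le n^{5/6}$ we have $T\ge n^{1/6-\eps}$.

\begin{cor}
Let $T_*$ be the first time from which on $\diam(t)\le1/n$. For every choice of $\alpha$ and $h$, w.h.p.\ $T_*\ge n^{\sqrt3-1-2\eps}$. For $\alpha=n/10$ and $h=n^{1-\sqrt3-\eps}$, w.h.p.\ $T_*\le n^{\sqrt3-1+3\eps}$.
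\end{cor}

\begin{thm}[Individual step sizes]\label{thm:fix}
Let $\alpha=n/10$ and move $y_i$ with the step size $h_i=5/D_i$ in place of $h$. After $\lfloor n^\eps\rfloor$ iterations, w.h.p.\ every cluster has diameter $O(n^{\eps-1})$ and different clusters are at distance at least $n^{-1/2}$.
\end{thm}

\begin{quote}
\textit{Guideline.} The parameter rule of \cite{LS} should be applied to each point separately, in the form $\alpha h_i\sum_jp_{ij}=1/2$.
\end{quote}

\textit{Remarks.}
\begin{enumerate}
\item Sparse affinities do not satisfy the hypotheses of the theorem in \cite{LS}, so that theorem is not contradicted. Our results give the limit of any extension of it to these affinities. Theorem \ref{thm:threshold}(a) includes the common choice $\alpha=12$, $h=n/12$.
\item High dimension is needed. Covering $\R^d$ by narrow cones bounds every degree by $Ke^{O(d)}$ (see \cite[Lemma 1]{LMKS} for the argument), so $\Delta=n^{o(1)}$ if $d=o(\log n)$.
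\item Diagonal preconditioning of neighbor embeddings is an old idea; see \cite{VC}. Theorem \ref{thm:fix} and the Corollary show that here it gains a factor $n^{\sqrt3-1-o(1)}$ over every common step size.
\item Software packages add momentum, coordinate-wise gains and sometimes gradient clipping. We do not analyze these. Our exponents are asymptotic, and we make no claim about particular values of $n$.
\end{enumerate}

\section{Ingredients for the Proof: the Nearest Neighbor Graph}\label{sec:graph}

\subsection{Tail estimates}
Every $o(1)$ below is uniform over the points. A bound that holds w.h.p.\ with each fixed error in the exponent also holds w.h.p.\ with error $o(1)$, and we use this without comment. Put
$$L=\log n,\qquad a(x)=\frac{d-|x|^2}{2\sqrt{dL}},\qquad b(x,x')=\frac{\langle x,x'\rangle}{\sqrt{dL}}.$$
Abbreviate $a_i=a(g_i)$ and $b_{ij}=b(g_i,g_j)$. Then
\begin{equation}\label{eq:dist}
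|g_i-g_v|^2=2d-2\sqrt{dL}\,(a_i+a_v+b_{iv}).
\end{equation}
So the nearest neighbors of $i$ in its cluster are the points $v$ with the largest \emph{score} $a_v+b_{iv}$. We call $v$ a \emph{hub} if $a_v\ge1/3$. All our exponents come from the function
\begin{equation}\label{eq:f}
f(u)=1-\frac{(\sqrt3-u)^2}2=u^2-\frac32(u-a_*)^2,\qquad\mbox{where }a_*=\frac1{\sqrt3}.
\end{equation}
It increases for $u\le\sqrt3$, and $f(1/3)>0.021$, $f(a_*)=1/3$, $f(1)=\sqrt3-1$.

\begin{lemma}[Tails]\label{lem:tails}
Let $g\sim N(0,I_d)$. Uniformly for $|a(x)|\le2$ and bounded $u,u'\ge0$,
$$\PP(\pm a(g)\ge u)=n^{-u^2+o(1)},\qquad\PP(b(x,g)\ge u')=n^{-u'^2/2+o(1)},$$
$$\PP(a(g)\ge u,\ b(x,g)\ge u')=n^{-u^2-u'^2/2+o(1)}.$$
Moreover, if $s_n\to\sqrt3$ and $0<\delta\le a_*$ is fixed, then
\begin{equation}\label{eq:atypical}
\PP\big(|a(g)-a_*|\ge\delta,\ a(g)+b(x,g)\ge s_n\big)\le n^{-1-3\delta^2/2+o(1)}.
\end{equation}
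\end{lemma}

\begin{proof}
The first estimate is the moderate deviation principle \cite[Theorem 3.7.1]{DZ} for $\chi^2_d$, which applies since $1\ll L\ll d$. Let $\xi=\langle g,x\rangle/|x|$. Then $b(x,g)=(1+o(1))\xi/\sqrt L$, which gives the second. For the third, note that $|g|^2-\xi^2$ is a $\chi^2_{d-1}$ variable independent of $\xi$. The contribution of $\xi^2$ to $a(g)$ is nonpositive, and it is $o(1)$ when $\xi=O(\sqrt L)$. Uniformity in $u,u'$ follows from monotonicity.

In \eqref{eq:atypical}, the cases $a(g)\le0$ and $a(g)\ge3/2$ contribute at most $n^{-3/2+o(1)}$. Cut $[0,3/2]$ into short intervals. Up to an arbitrarily small error in the exponent, the interval at $u$ contributes at most $n^{-u^2-(\sqrt3-u)^2/2}$. By \eqref{eq:f} this equals $n^{-1-3(u-a_*)^2/2}$.
\end{proof}

The union bound and Chernoff's inequality now show that w.h.p.
\begin{equation}\label{eq:basic}
\max_i|a_i|\le1+o(1),\qquad\max_{i\ne j}|b_{ij}|\le2+o(1),\qquad\#\{v\in C:a_v\ge u\}=n^{1-u^2+o(1)}
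\end{equation}
for each cluster $C$ and each fixed $u\in[0,1)$. By \eqref{eq:dist}, every $|g_i-g_j|^2$ is then within $9\sqrt{dL}$ of $2d$. W.h.p.\ we also have $|\langle g_i,\mu_\ell-\mu_{\ell'}\rangle|\le2\sqrt L\,|\mu_\ell-\mu_{\ell'}|$ for all $i,\ell,\ell'$. Squared distances between different clusters are therefore at least $2d+15\sqrt{dL}$, and all nearest neighbors lie in the correct cluster. We may thus \emph{define} the nearest neighbors within each cluster, which changes the model only on an event of probability $o(1)$.

\subsection{Degrees}
We draw an \emph{edge} $i\to v$ if $v$ is among the $K$ nearest neighbors of $i$, and call it \emph{strong} if $v$ is among the 13 nearest. Two points are \emph{adjacent} if an edge joins them in either direction. Let $N_v$ be the number of edges into $v$, so that $D_v\le(1+N_v)/2$.

\begin{lemma}[Upper bounds]\label{lem:upper}
Fix $u,\delta\in(0,1/2)$. W.h.p.\ the following hold.
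\begin{enumerate}
\item[(a)] Every $v$ has $N_v\le n^{\max\{f(a_v),0\}+o(1)}$.
\item[(b)] Every $v$ is adjacent to at most $n^{2u+o(1)}$ points $i$ with $a_i\ge a_v-u$.
\item[(c)] All but $o(n)$ edges end at a point $v$ with $|a_v-a_*|\le\delta$.
\item[(d)] Every $i$ has a strong edge to a hub, and at most 11 other points of its cluster are non-hubs with score at least $\sqrt3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0<s<\sqrt3$ and condition on $g_i$ with $|a_i|\le2$. Lemma \ref{lem:tails}, with thresholds $s/3$ and $2s/3$, shows that the other points of the cluster independently have score at least $s$ with probability at least $n^{-s^2/3-o(1)}$. The expected number of such points is a positive power of $n$. Hence there is a sequence $s_n\to\sqrt3$, with $s_n\le\sqrt3$, such that w.h.p.\ every edge has score at least $s_n$.

Now condition on $g_v$ with $|a_v|\le1+o(1)$. An edge $i\to v$ requires $b_{iv}\ge s_n-a_v$. The number of such $i$ is binomial with mean $n^{f(a_v)+o(1)}$. A binomial variable with mean $M$ exceeds $6M+L^2$ with probability at most $2^{-L^2}$, and (a) follows.

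If $a_v\le u$, then (b) follows from (a), because $f(u)\le u^2$. If $a_v>u$, the additional requirement $a_i\ge a_v-u$ reduces the mean to $n^{f(a_v)-(a_v-u)^2+o(1)}$. This is at most $n^{2u+o(1)}$, because $f(a_v)\le a_v^2$. Adding the $K$ edges out of $v$ gives (b).

Part (c) follows from \eqref{eq:atypical} and Markov's inequality. For (d), note that $\frac32(a_*-\frac13)^2>0.089$. By \eqref{eq:atypical}, the probability that some $i$ with $|a_i|\le2$ sees 12 non-hubs with score at least $s_n$ is at most $n\cdot n^{-12\cdot0.089}=o(1)$. In particular, one of the 12 nearest neighbors of each point is a hub.
\end{proof}

\subsection{The two ends of the spectrum}
Let $\LL=\operatorname{diag}(D_i)-(w_{ij})$ be the graph Laplacian.

\begin{lemma}[Hub degrees and expansion]\label{lem:gap}
W.h.p.\ every hub has $D_v=n^{f(a_v)+o(1)}$. Moreover, there is $\gamma=n^{-o(1)}$ such that w.h.p., for each cluster $C$ and all vectors $(z_i)_{i\in C}$,
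\begin{equation}\label{eq:poincare}
\sum_{i<j\in C}w_{ij}|z_i-z_j|^2\ge\gamma\min_c\sum_{i\in C}D_i|z_i-c|^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\theta\le0.001$ and put $s=\sqrt3+\theta$. Condition on the set $H$ of hubs in $C$ and on their vectors, which we may assume to be consistent with \eqref{eq:basic}. There are at least $m/2$ other points in $C$. Their vectors are independent Gaussians conditioned on $a(g)<1/3$.

For $v\in H$ let $\pi_v=n^{-(s-a_v)^2/2}$, and let $\pi(A)=\sum_{v\in A}\pi_v$. The maximum of $1-u^2-(s-u)^2/2$ is attained at $u=s/3$, so \eqref{eq:basic} gives $\pi(H)=n^{1-s^2/3+o(1)}$. Thus
$$n^{-1.2\theta}\le\pi(H)\le n^{-\theta}\qquad\mbox{and}\qquad n\pi_v\ge n^{0.02}.$$

Say that a non-hub $i$ \emph{selects} $U\subset H$ if $U$ is exactly the set of hubs with $a_v+b_{iv}\ge s$. We claim that
\begin{equation}\label{eq:select}
\PP(i\mbox{ selects }U)\ge n^{-o(1)}\prod_{v\in U}\pi_v\qquad\mbox{if }|U|\in\{1,2\}.
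\end{equation}
Take an unconditioned Gaussian $g$, and let $E_U$ be the event that $a_v+b(g,g_v)\ge s$ for all $v\in U$. For $|U|\le3$, the vector $(b(g,g_v))_{v\in U}$ is Gaussian with covariance $(I+o(1))/L$, by \eqref{eq:basic}. Hence $\PP(E_U)=n^{o(1)}\prod_{v\in U}\pi_v$. If $|U|\le2$, it follows that, given $E_U$, some further hub reaches score $s$ with probability at most $n^{o(1)}\pi(H)=o(1)$. The event $a(g)\ge1/3$ also has conditional probability $o(1)$, because $|g|^2$ dominates a $\chi^2_{d-2}$ variable that is independent of $E_U$. This proves \eqref{eq:select}.

On the event of Lemma \ref{lem:upper}(d), a point that selects one or two hubs has strong edges to them. By \eqref{eq:select} and Chernoff's inequality, w.h.p.\ each $\{v\}$ is selected by at least $n^{1-o(1)}\pi_v$ points. As $\theta$ is arbitrary, $D_v\ge n^{f(a_v)-o(1)}$. Lemma \ref{lem:upper}(a) gives the matching upper bound, and it also gives $N_v\le n^{1+2\theta}\pi_v$.

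Next let $A\subset H$ satisfy $0<\pi(A)\le\pi(H)/2$. The number of points that select a pair with exactly one element in $A$ is binomial. Its mean is at least
$$n^{1-o(1)}\pi(A)\pi(H)\ge2n^{1-2\theta}\pi(A)\ge2n^{0.018}|A|.$$
So this number is at least $n^{1-2\theta}\pi(A)$, except with probability $\exp(-n^{0.018}|A|/4)$. There are at most $n^j$ sets of size $j$, so w.h.p.\ the bound holds for all such $A$.

Consider a partition of $C$ into two nonempty parts. Let $S$ be a part for which $A=S\cap H$ has $\pi(A)\le\pi(H)/2$, and let $e$ be the number of strong edges between the parts. Each point counted above has a strong edge into both parts, so $e\ge n^{1-2\theta}\pi(A)$. Each point of $S$ has a strong edge to a hub, and this edge either leaves $S$ or ends in $A$. Therefore
$$|S|\le e+\sum_{v\in A}N_v\le2n^{4\theta}e.$$
The weight $W=\sum_{i\in S,j\notin S}w_{ij}$ of the cut is at least $c_0e/2$. Since $\sum_{i,j\in S}w_{ij}=\sum_{i,j\in S}p_{j|i}\le|S|$, we obtain
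$$\sum_{i\in S}D_i\le|S|+W\le n^{5\theta}W.$$
The conductance of $C$ is thus at least $n^{-5\theta}$. By Cheeger's inequality \cite{Chung}, \eqref{eq:poincare} holds with $\gamma$ equal to half the square of the conductance.
\end{proof}

\begin{lemma}[A gap at the top]\label{lem:top}
W.h.p.\ the largest degree in each cluster is $n^{\sqrt3-1+o(1)}$. Moreover, $[\Delta/2,\Delta]$ contains an interval $(\lambda,\lambda+\Gamma)$ of length $\Gamma=\Delta n^{-o(1)}$ that is free of eigenvalues of $\LL$, and some eigenvalue is at least $\lambda+\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, the largest $a_v$ in each cluster is $1+o(1)$. The first claim then follows from Lemmas \ref{lem:upper} and \ref{lem:gap}. A point with $D_v\ge\Delta/3$ has $a_v\ge1-o(1)$, and there are $n^{o(1)}$ such points. The matrix $(p_{j|i})$ has row sums 1 and column sums at most $2\Delta$, so $\|(w_{ij})\|\le\sqrt{2\Delta}$ by Schur's test. By Weyl's inequality, only $n^{o(1)}$ eigenvalues of $\LL$ exceed $\Delta/2$, and the pigeonhole principle gives the interval. Finally, the largest eigenvalue is at least the diagonal entry $\Delta$.
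\end{proof}

\section{Proof of the Main Results}\label{sec:proof}
We assume the conclusions of Section \ref{sec:graph} and take $n$ large. An $n\times n$ matrix acts on a configuration in $\R^{2n}$ coordinate by coordinate.

\subsection{Above the threshold}
It is known that gradient descent almost never converges to an unstable fixed point \cite{AZS,LSJR}. That is not enough here, since the clusters may drift forever and need not shrink to points. We use an invariant cone instead, as in hyperbolic dynamics.

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Let $\Phi:\R^{2n}\to\R^{2n}$ be one step of the algorithm. Let $\Omega$ be the closed convex set of configurations in which all clusters have diameter at most $n^{-\eps}$. On $\Omega$ we have $Z\ge n^2/(3k)$.

Put $\Psi_i=\sum_j\psi(y_i-y_j)$. Then $\nabla Z=-4\Psi$, $|\Psi|^2\le n^3/4$ and $\|\Psi'\|\le2n$. The derivative of the repulsion is
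\begin{equation}\label{eq:rep}
h\left(\Psi'/Z+4\Psi\Psi^{\top}/Z^2\right),
\end{equation}
and on $\Omega$ its norm is $O(h/n)=O(\eta)$. The derivative of the attraction is symmetric, with quadratic form
$$v\mapsto-\eta\sum_{i<j}w_{ij}\langle\varphi'(y_i-y_j)(v_i-v_j),v_i-v_j\rangle.$$
On $\Omega$ it differs from $-\eta\LL$ by at most $3n^{-2\eps}\eta\|\LL\|\le6n^{-2\eps}\eta\Delta$ in norm. Since $\eta\Delta\ge n^{\eps-o(1)}$, we conclude that
$$\|\Phi'+\eta\LL\|\le1+6n^{-2\eps}\eta\Delta+O(\eta)\le\eta\Gamma/4\qquad\mbox{on }\Omega.$$

Let $\Pi_+\neq0$ and $\Pi_-$ be the spectral projections of $\LL$ above and below the gap of Lemma \ref{lem:top}. Take $y,\tilde y\in\Omega$ and put $v=y-\tilde y$ and $v'=\Phi(y)-\Phi(\tilde y)$. By convexity, $|v'+\eta\LL v|\le\eta\Gamma|v|/4$. If $|\Pi_-v|\le|\Pi_+v|$, then $|v|\le2|\Pi_+v|$, and so
$$|\Pi_-v'|\le\eta(\lambda+\Gamma/2)\,|\Pi_+v|\le|\Pi_+v'|.$$
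Thus the inequality $|\Pi_-v|\le|\Pi_+v|$ persists as long as both orbits stay in $\Omega$, and $|\Pi_+v|$ at least doubles at each step. But $\Pi_+$ is bounded on $\Omega$, because it annihilates configurations that are constant on clusters. Hence the closed set $\Omega_\infty=\bigcap_{t\ge0}\Phi^{-t}(\Omega)$ meets each translate of the range of $\Pi_+$ in at most one point. By Fubini's theorem it is a null set.

It remains to show that $\bigcup_t\Phi^{-t}(\Omega_\infty)$ is null. Dilate a configuration of distinct points by a factor $r\to\infty$, keeping $n$ fixed. Then $\varphi'=O(r^{-2})$, $\Psi=O(r^{-3})$, $\Psi'=O(r^{-4})$ and $Z\asymp r^{-2}$, so $\Phi'\to I$ by \eqref{eq:rep}. The real analytic function $\det\Phi'$ therefore vanishes only on a null set. Elsewhere $\Phi$ is a local diffeomorphism, so preimages of null sets are null.
\end{proof}

\subsection{Below the threshold}
We combine the convex hull argument of \cite{LS} with \eqref{eq:poincare}.

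\begin{proof}[Proof of the rest of Theorem \ref{thm:threshold}]
Now $2\eta\Delta\le1$. Write $y(t+1)=(I-\eta\LL_t)y(t)+R(t)$, where $\LL_t$ is the Laplacian with weights $w_{ij}/(1+|y_i(t)-y_j(t)|^2)$. The matrix $I-\eta\LL_t$ is stochastic, symmetric and positive semidefinite, and it acts on each cluster separately.

Suppose that $\diam(t)\le1$. By \eqref{eq:poincare} and $D_i\ge1/2$, we have $\LL_t\ge\gamma/4$ on vectors with mean zero on each cluster. Also $Z\ge n^2/(3k)$. So the $R_i(t)$ are the values at $y_i(t)$ of a single vector field with Lipschitz constant at most
$$\beta:=3kh/n=3k\eta/\alpha\le\eta\gamma/32.$$
For a cluster $C$ with mean $\bar y_C$, let
$$V_C^2=\sum_{i\in C}|y_i-\bar y_C|^2=\frac1m\sum_{i<j\in C}|y_i-y_j|^2.$$
It follows that
$$\diam(t+1)\le(1+\beta)\diam(t)\qquad\mbox{and}\qquad V_C(t+1)\le(1-\eta\gamma/4+\beta)V_C(t).$$
Consequently, if the diameter was at most 1 at all earlier times, then $V_C(t)\le0.015\sqrt m\,e^{-\eta\gamma t/8}$ and
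$$\diam(t)\le\min\left\{0.03\,e^{\beta t},\ \sqrt n\,e^{-\eta\gamma t/8}\right\}.$$
The first term is below 1 for $t\le1/\beta$. The second is below 1 for $t\ge1/\beta$, since $\eta\gamma/\beta\ge n^{\eps-o(1)}$. By induction the bound holds for all $t$, which proves (b).

Let $c(t)$ be the difference of two cluster means. Attraction preserves the means, and the average repulsion on $C$ differs from the field at $\bar y_C$ by at most $\beta V_C/\sqrt m$. Thus
$$|c(t+1)|\ge(1-\beta)|c(t)|-0.03\,\beta e^{-\eta\gamma t/8}.$$
Using $1-\beta\ge e^{-\eta\gamma/16}$ and summing, we get $e^{\eta\gamma t/16}|c(t)|\ge|c(0)|-O(1/(\alpha\gamma))$. By the central limit theorem, w.h.p.\ $|c(0)|\ge n^{-0.6}$. If $\alpha\ge n^{2/3}$, this gives $\diam(t)\le2n^{1.1}e^{-\eta\gamma t/16}|c(t)|$ and $c(t)\ne0$. The last assertion of the theorem follows.
\end{proof}

\subsection{Freezing}
The first step throws out the hubs that receive almost all edges. The main task is to show that they stay out. Such a hub has polynomially many neighbors of intermediate degree, which are themselves unstable. If these came close to it, they could pull it back. We confine them by induction on $a_i$, using the fact that every point has few neighbors at or above its own level.

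\begin{proof}[Proof of Theorem \ref{thm:freeze}]
We may assume $T\ge1$. Let $\tau$ be the first time at which fewer than $n/2$ points lie in the unit disk, and let $T'=\min\{\tau,\lfloor T\rfloor\}$. For $t<T'$ we have $Z\ge n^2/25$. So for every $i$,
\begin{equation}\label{eq:smallrep}
\sum_{t<T'}|R_i(t)|\le13Th/n\le13n^{-\eps}.
\end{equation}
Define
$$z_i=y_i(0)+\frac\eta2\sum_vp_{v|i}\,\varphi(y_v(0)-y_i(0)).$$
Then $|z_i|\le0.03$, and $z_i=y_i(0)+F_i(0)$ if $N_i=0$. By Lemma \ref{lem:upper}(c) and \eqref{eq:basic}, all but $o(n)$ points have $N_i=0$. We will show that w.h.p.\ all but $o(n)$ points satisfy
\begin{equation}\label{eq:frozen}
\max_{1\le t\le T'}|y_i(t)-z_i|=o(1).
\end{equation}
This forces $\tau>T'$, and hence $T'=\lfloor T\rfloor$.

If $T\le n^{-\eps}/\eta$, then \eqref{eq:frozen} is immediate, because $|F_i|\le\eta/4$ when $N_i=0$. Otherwise $T\le\eta n^{1/3-\eps}$. In that case put
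$$\delta=\eps/100,\qquad r=\eta n^{1/3-5\delta},\qquad\mbox{so that}\qquad1\le T\le rn^{-95\delta}.$$
Call $i$ \emph{low} if $a_i<a_*-5\delta$, and call $v$ \emph{central} if $|a_v-a_*|\le\delta$. We have $f(a_*+u)=1/3+2u/\sqrt3-u^2/2$. Lemmas \ref{lem:upper} and \ref{lem:gap} therefore give
$$\eta D_i\le r\quad\mbox{for low }i,\qquad rn^{3\delta}\le\eta D_v\le rn^{7\delta}\quad\mbox{for central }v.$$

\textit{Step 1: most central points are thrown out.} Fix the data and all initial positions except $y_v(0)$. As a function of $y_v(0)\in Q$, the vector $F_v(0)/(\eta D_v)$ has derivative within $0.01$ of $-I$. The set on which its length is at most $n^{-\delta}$ thus has diameter at most $3n^{-\delta}$, and so it has probability $O(n^{-2\delta})$. Call a central point \emph{ejected} if $|F_v(0)|\ge rn^{2\delta}$. By Lemma \ref{lem:upper}(c) and Markov's inequality, w.h.p.\ all but $o(n)$ edges end at an ejected point.

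\textit{Step 2: all low points stay within distance $4r/\delta$ of the origin.} Divide the low points into layers. The first layer consists of those with $a_i<\delta$. For $2\le\ell\le1/\delta$, layer $\ell$ consists of those with $(\ell-1)\delta\le a_i<\ell\delta$. A point in any layer is adjacent to at most $n^{3\delta}$ points outside the earlier layers. This is Lemma \ref{lem:upper}(a) for $\ell=1$, since $f(\delta)<0$, and Lemma \ref{lem:upper}(b) with $u=\delta$ for $\ell\ge2$.

We show by induction on $\ell$ that $|y_i(t)|\le4\ell r$ for all $i$ in layer $\ell$ and all $t\le T'$. We always have $|F_i|\le\eta D_i\le r$. If $|y_i(t)|\ge(4\ell-3)r$, then the earlier layers are at distance at least $r$ from $y_i(t)$, and so
$$|F_i(t)|\le\eta D_i/r+n^{3\delta}\le2n^{3\delta}.$$
The point starts inside the disk of radius $(4\ell-3)r$. Consider the last time up to $t$ at which it is in this disk. Together with \eqref{eq:smallrep}, the two bounds on $F_i$ give
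$$|y_i(t)|\le(4\ell-3)r+r+2n^{3\delta}T+o(1)\le4\ell r.$$

\textit{Step 3: ejected points stay out.} An ejected point has $|y_v(1)|\ge rn^{2\delta}-1$. As long as $|y_v|\ge rn^{2\delta}/2$, Step 2 shows that it is at distance at least $rn^{2\delta}/4$ from all low points. By Lemma \ref{lem:upper}(b) with $u=6\delta$, it is adjacent to at most $n^{13\delta}$ other points. Hence
$$|F_v|\le\frac{4\eta D_v}{rn^{2\delta}}+n^{13\delta}\le2n^{13\delta}.$$
Since $2n^{13\delta}T=o(r)$, the bound $|y_v(t)|\ge rn^{2\delta}/2$ persists for $1\le t\le T'$.

All but $o(n)$ points have no incoming edge and send all their edges to ejected points. Such a point has $D_i=1/2$, so it is not a hub and is therefore low. It satisfies $|F_i(t)|\le2/(rn^{2\delta})$ for $1\le t<T'$. Summing over $t$ and using \eqref{eq:smallrep} proves \eqref{eq:frozen}.

\textit{Step 4: the frozen picture is the same for all clusters.} This step applies to both cases. By symmetry, all $z_i$ have the same law $\nu_n$. As a function of $y_i(0)$, the point $z_i$ is the identity plus a $1/2$-Lipschitz map. Since $y_i(0)$ has density $2500$, the density of $\nu_n$ is at most $4\cdot2500=10^4$.

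Resampling the pair $(g_v,y_v(0))$ changes at most $1+N_v+N_v'$ of the $z_i$, where $N_v'$ is the new value of $N_v$. The Efron--Stein inequality and $\sum_{v\in C}N_v=Km$ give, for every Borel set $B$,
$$\operatorname{Var}\frac{\#\{i\in C:z_i\in B\}}m\le\frac1{2m^2}\sum_{v\in C}\mathbb E(1+N_v+N_v')^2=O\left(\frac{\mathbb E\max_vN_v}{m}\right).$$
This tends to zero, because $\max_vN_v/m$ is bounded by 1 and tends to zero in probability.

Finally, tile $[-1,1]^2$ by squares of a fixed small side $\theta$. W.h.p.\ the proportion of the $z_i$, $i\in C$, in each square is within $o(1)$ of its $\nu_n$-measure. If $B$ is convex, only $O(1/\theta)$ squares are within distance $\theta$ of its boundary, and their total $\nu_n$-measure is $O(\theta)$. Together with \eqref{eq:frozen}, this proves the theorem with error $O(\theta)+o(1)$. As $\theta$ is arbitrary, we are done.
\end{proof}

\begin{proof}[Proof of the Corollary]
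If $\alpha h\ge n^{2-\sqrt3+\eps}$, then w.h.p.\ $T_*=\infty$ by Theorem \ref{thm:threshold}(a). Otherwise Theorem \ref{thm:freeze} applies with $T\ge n^{1-\eps}/(\alpha h)\ge n^{\sqrt3-1-2\eps}$. At time $\lfloor T\rfloor$ no disk of radius $1/n$ contains a cluster, so $T_*>T$. The upper bound follows from Theorem \ref{thm:threshold}(b).
\end{proof}

\subsection{Individual step sizes}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
The iteration is now
$$y(t+1)=M_ty(t)+R(t),\qquad M_t=I-\tfrac12\operatorname{diag}(D_i)^{-1}\LL_t,$$
and $M_t$ is stochastic. As long as the whole configuration has diameter at most 1, the bound $h_i\le10$ gives $|R_i|\le20/n$. By induction this remains true for $t\le n^\eps$, and each $y_i(t)$ is within $20t/n$ of the corresponding entry of $M_{t-1}\cdots M_0\,y(0)$.

Every $M_t$ is self-adjoint and positive semidefinite for the inner product with weights $D_i$. It preserves the weighted cluster means, which initially are $c_C=m^{-1}\sum_{i\in C}D_iy_i(0)$. By \eqref{eq:poincare}, it contracts deviations from these means by a factor $1-\gamma/4$. At time $t=\lfloor n^\eps\rfloor$, each $i\in C$ therefore satisfies
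$$|y_i(t)-c_C|\le\sqrt n\,e^{-\gamma t/4}+20t/n=O(n^{\eps-1}).$$
By Lemma \ref{lem:top}, one of the coefficients $D_i/m$ in $c_C$ is at least $n^{-0.3}$. Condition on all the other initial positions. Then $|c_C-c_{C'}|\le2n^{-1/2}$ has probability $O(n^{-0.4})$ for each $C'\ne C$.
\end{proof}

\textit{Remarks.} The exponents $2-\sqrt3$ and $\sqrt3-1$ are optimal for the contraction of entire clusters, which is the conclusion studied in \cite{LS}. We have not shown that the exponents $1/3$ and $1/6$ in Theorem \ref{thm:freeze} are optimal. That theorem also says nothing when $h\sim n$, since repulsion then moves the points at order one per step.

\begin{quote}
\textbf{Open problem.} Does every constant step size need $n^{1/3-o(1)}$ iterations to separate $99\%$ of the points of two Gaussian clusters?
\end{quote}

\begin{thebibliography}{99}
\bibitem{AZS} K. Ahn, J. Zhang and S. Sra, Understanding the unstable convergence of gradient descent, ICML 2022.
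\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, An analysis of the t-SNE algorithm for data visualization, COLT 2018.
\bibitem{Bel} A. C. Belkina et al., Automated optimized parameters for T-distributed stochastic neighbor embedding improve visualization and analysis of large datasets, Nature Communications 10 (2019).
\bibitem{BSV} N. Bergam, S. Snoeck and N. Verma, t-SNE exaggerates clusters, provably, arXiv:2510.07746.
\bibitem{CM} T. T. Cai and R. Ma, Theoretical foundations of t-SNE for visualizing high-dimensional clustered data, J. Mach. Learn. Res. 23 (2022).
\bibitem{Chung} F. Chung, Spectral Graph Theory, American Mathematical Society, 1997.
\bibitem{DZ} A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
\bibitem{HM} N. Haridas and R. Murray, On the abundance of critical points of the t-SNE energy, arXiv:2609.04379.
\bibitem{KB} D. Kobak and P. Berens, The art of using t-SNE for single-cell transcriptomics, Nature Communications 10 (2019).
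\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, COLT 2016.
\bibitem{LM} R. Li and E. Mossel, Some theoretical limitations of t-SNE, arXiv:2604.13295.
\bibitem{LMKS} G. C. Linderman, G. Mishne, Y. Kluger and S. Steinerberger, Randomized near neighbor graphs, giant components, and applications in data science, arXiv:1711.04712.
\bibitem{LS} G. C. Linderman and S. Steinerberger, Clustering with t-SNE, provably, arXiv:1706.02582; SIAM J. Math. Data Sci. 1 (2019).
\bibitem{M} L. van der Maaten, Accelerating t-SNE using tree-based algorithms, J. Mach. Learn. Res. 15 (2014).
\bibitem{MH} L. van der Maaten and G. Hinton, Visualizing data using t-SNE, J. Mach. Learn. Res. 9 (2008).
\bibitem{NRT} C. M. Newman, Y. Rinott and A. Tversky, Nearest neighbors and Voronoi regions in certain point processes, Adv. Appl. Probab. 15 (1983).
\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c, Hubs in space: popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res. 11 (2010).
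\bibitem{VC} M. Vladymyrov and M. \'A. Carreira-Perpi\~n\'an, Partial-Hessian strategies for fast learning of nonlinear embeddings, ICML 2012.
\bibitem{YCC} Z. Yang, Y. Chen and J. Corander, T-SNE is not optimized to reveal clusters in data, arXiv:2110.02573.
\end{thebibliography}

\end{document}
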